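\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ov}{\operatorname{Ov}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{The Reliability Function of MIMO Gaussian Wiretap Channels per Private Random Bit with Applications in Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reliability of Gaussian Wiretap Channels per Private Random Bit}
\institute{}
\maketitle

\begin{abstract}
Common randomness (CR) generated from a correlated source supports secure identification over Gaussian wiretap channels even if the eavesdropper sees the whole source. We ask how much private randomness the sender still needs. Let $s$ be the largest ratio, over all transmit directions, of the receiver's signal-to-noise ratio to the eavesdropper's, and assume $1<s<\infty$. The sender has a uniform private seed with $e^k$ values, the block length is unrestricted, and the leakage in total variation is fixed in $(0,1)$. We prove that the least error probability for $e^{Rk+o(k)}\ge2$ messages, $0\le R<s-1$, is $e^{-kE_s(R)+o(k)}$. Here $E_s(R)=(\sqrt s-\sqrt{1+R})^2$ if $s\le4(1+R)$, and $E_s(R)=s/2-1-R$ otherwise. It follows that the lower bound of Ezzine, Labidi, Deppe and Boche on the CR-assisted secure identification capacity fails if the seed is absent or bounded. Identification with both errors $\varepsilon\to0$ requires $k\ge(1-o(1))\ln(1/\varepsilon)/E_s(0)$. This is exact for a fixed number of messages, and less than twice as much suffices for all rates below the CR capacity. For these rates we also find the asymptotically exact seed length, uniformly over bounded $s$, when the error of the second kind vanishes and the error of the first kind and the leakage are fixed with sum less than one.
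\end{abstract}

\section{Introduction}

Two terminals that observe a correlated source and are connected by a channel can agree on a random variable. The largest entropy rate of such a variable is the common randomness (CR) capacity of Ahlswede and Csisz\'ar \cite{AC}. One use of CR is identification \cite{AD}, where the receiver only tests whether one message of his choice was sent. Every message is assigned a colouring of the values of the CR, and the sender transmits a single colour \cite{ADf}. Identification becomes secure if this colour is protected by a wiretap code \cite{AZ,LDB}.

Ezzine, Labidi, Deppe and Boche \cite{ELDB} determined the CR capacity over single-input single-output (SISO) and multiple-input multiple-output (MIMO) Gaussian channels. Their Proposition~3, restated in the survey \cite{survey}, says that the CR capacity is an achievable rate of secure identification whenever the secrecy capacity is positive. Their model has two particular features: the eavesdropper knows both source sequences, and no local randomness is assumed. However, the wiretap code in their proof needs random bits that the eavesdropper does not know, and the model supplies none. This raises two questions. Can a different code do without these bits? If not, how many are needed?

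Previous work on limited encoder randomness concerns rates per channel use. Watanabe and Oohama \cite{WO}, and Bloch and Kliewer \cite{BK} under an ordering of the two channels, found the tradeoff between secret rate and randomness rate. Evaluated with Gaussian inputs of low power, their formulas give $s-1$ secret bits per random bit, where $s$ is the ratio of the two signal-to-noise ratios. They give no lower bound for a colour, which has rate zero, and they do not show how the cost depends on the error probability. The finite-length bounds of \cite{YSP} constrain the block length and leave the randomness free. In \cite{Gh}, secure identification without local randomness relies on feedback, which is absent here.

Our first contribution is the exact reliability function of the MIMO Gaussian wiretap channel per unit of uniform private randomness. It holds for $1<s<\infty$, unrestricted block length, fixed leakage in $(0,1)$ and all rates $0\le R<s-1$. At rate zero it shows that one secret bit with error $\varepsilon\to0$ costs
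\[
\frac{(1+o(1))\log_2(1/\varepsilon)}{(\sqrt s-1)^2}\quad\text{if }s\le4,
\qquad
\frac{(1+o(1))\log_2(1/\varepsilon)}{s/2-1}\quad\text{if }s\ge4
\]
private bits. Neither power nor public randomness reduces this cost.

Our second contribution concerns identification over the same channels. With a bounded seed, the secure identification capacity is zero. With a seed whose length depends on the error levels but not on the block length, every rate below the CR capacity is achievable. For fixed leakage, we determine this length within a factor smaller than two when both errors are equal and small. We determine it up to a factor $1+o(1)$ when only the error of the second kind vanishes and the other two parameters sum to less than one.

The converses rest on an attack in which the eavesdropper adds a multiple of her running estimate of the codeword to her observation and then applies the legitimate decoder. Imitating a better observation with the help of an estimate is the idea of sample amplification \cite{AGHSV}. We obtain sharp constants by combining Girsanov's theorem with the pathwise form of Duncan's identity \cite{Duncan}. Splitting the observation into two parts at low rates follows Shannon, Gallager and Berlekamp \cite{SGB}. The direct parts use known tools: orthogonal signals \cite{Gallager}, applied to wiretap channels in \cite{ELG}, and a truncated second moment as in sparse signal detection \cite{IS}.

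Section~\ref{sec:pre} contains the model and the definitions. Section~\ref{sec:rel} establishes the reliability function, and Section~\ref{sec:id} treats secure identification. Section~\ref{sec:con} lists what remains open. The proofs of four lemmas are deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Information is measured in nats. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm and $\mathbf A^{\mathsf H}$ for the Hermitian transpose. $\Phi$ is the standard normal distribution function, and $Q=1-\Phi$. The total variation distance between two laws is the largest difference of their values on an event.

\subsection{MIMO Gaussian Wiretap Channel Model}
Alice and Bob observe $X^n$ and $Y^n$, respectively, drawn i.i.d.\ from a finite source $P_{XY}$ with $H(X)>0$. Eve knows $\Omega=(X^n,Y^n)$. Alice sends complex vectors $\mathbf T_1,\dots,\mathbf T_m$ with $\sum_i\|\mathbf T_i\|^2\le mP$, where $P>0$. Bob and Eve receive
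\[
\mathbf Z^B_i=\mathbf H\mathbf T_i+\boldsymbol\xi_i,\qquad
\mathbf Z^E_i=\mathbf G\mathbf T_i+\boldsymbol\phi_i .
\]
The matrices are fixed and known. The noise vectors are independent and circularly symmetric Gaussian, with covariances $\sigma^2\mathbf I$ and $\sigma'^2\mathbf I$.

Let $s$ be the least number for which
\begin{equation}\label{eq:s}
\sigma^{-2}\,\mathbf H^{\mathsf H}\mathbf H\preceq s\,\sigma'^{-2}\,\mathbf G^{\mathsf H}\mathbf G .
\end{equation}
For the SISO channel of \cite{ELDB}, $s=\sigma'^2/\sigma^2$. We assume throughout that $1<s<\infty$. The other cases are immediate. If $s\le1$, Eve can simulate Bob. If no finite $s$ exists, Alice can signal in a direction that reaches Bob and not Eve.

\subsection{Codes with Limited Private Randomness}
\begin{definition}
An encoder with $N$ messages and seed size $M$ maps a message $a\in[N]$, the sequence $X^n$ and a seed $S$ to a channel input. The seed is uniform on $[M]$, independent of everything else, and known only to Alice. Its length is $k=\ln M$. The encoder has leakage at most $\lambda$ if, for any two messages, the laws of $(\Omega,\mathbf Z^E_1,\dots,\mathbf Z^E_m)$ are within total variation distance $\lambda$.
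\end{definition}

\begin{remark}\label{rem:def}
This is the secrecy condition of \cite{AZ}, with Eve's test allowed to depend on $\Omega$. In \cite{ELDB} the condition is written for ``some'' test set. The empty set would satisfy that, so we read it in the usual way, for all test sets. All probabilities are averaged over the source, as the colouring scheme requires.
\end{remark}

\begin{definition}
A wiretap code consists of an encoder and a decoder that estimates the message from $Y^n$ and Bob's channel output. We denote by $\varepsilon^*(M,N,\lambda)$ the infimum of the maximal error probability over all $n$, all $m$ and all wiretap codes with $N$ messages, seed size $M$ and leakage at most $\lambda$.
\end{definition}

\begin{definition}
A $(\lambda_1,\lambda_2,\lambda)$ identification code consists of an encoder with leakage at most $\lambda$ and one test for each message, based on $Y^n$ and Bob's channel output. The test for $a$ rejects with probability at most $\lambda_1$ if $a$ is sent. It accepts with probability at most $\lambda_2$ if any other message is sent. We denote by $k_N(\lambda_1,\lambda_2,\lambda)$ the least seed length of such a code with $N$ messages, over all $n$ and $m$.
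\end{definition}

\subsection{Common Randomness Generation}
Let $C(P)$ be the capacity of Bob's channel. The CR capacity is
\[
C_{CR}(P)=\max\{I(U;X):\ U-X-Y,\ I(U;X)-I(U;Y)\le C(P)\}>0 .
\]
We use the following result from the direct proof of Proposition~1 in \cite{ELDB}, which is based on \cite{AC}. That proof only needs a channel code of rate below $C(P)$, so it also covers the MIMO case.

\begin{theorem}[\cite{AC,ELDB}]\label{thm:cr}
For every $R<C_{CR}(P)$, there are deterministic protocols with $n$ channel uses in which Alice computes $K$ from $X^n$, Bob computes $L$, and $\PP[K\ne L]\to0$. One exceptional value of $K$ has probability tending to zero. For large $n$, every other value has probability at most $e^{-nR}$.
\end{theorem}

\begin{definition}
We denote by $k^*(\lambda_1,\lambda_2,\lambda)$ the least seed length with the following property. For every $R<C_{CR}(P)$ and all large $n$, there is a $(\lambda_1,\lambda_2,\lambda)$ identification code with $m=n+O(1)$ and $N\ge\exp(e^{nR})$.
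\end{definition}
Since messages can be deleted, $k_N\le k^*$ for every $N$.

\section{Reliability Function}\label{sec:rel}

For $0\le R<s-1$, define
\[
E_s(R)=\begin{cases}
\bigl(\sqrt s-\sqrt{1+R}\bigr)^2,& s\le4(1+R),\\[2pt]
s/2-1-R,& s\ge4(1+R).
\end{cases}
\]

\begin{proposition}\label{prop:rel}
Fix $1<s<\infty$, $0<\lambda<1$ and $0\le R<s-1$. If $k=\ln M\to\infty$, $N\ge2$ and $(\ln N)/k\to R$, then
\[
-\frac1k\ln\varepsilon^*(M,N,\lambda)\longrightarrow E_s(R).
\]
\end{proposition}

\begin{remark}
$kE_s(R)$ is the classical exponent for sending $k+\ln N$ nats with orthogonal signals of energy-to-noise ratio $sk$. In our model the energy is unlimited, and Bob need not decode the seed. The proposition says that neither freedom improves the exponent. The converse uses neither the power constraint nor the law of the source.
\end{remark}

\subsubsection{Direct Proof:}
Choose $\mathbf v$ with $\sigma^{-2}\|\mathbf H\mathbf v\|^2=s\sigma'^{-2}\|\mathbf G\mathbf v\|^2>0$. Divide time into $NM$ slots of equal length, indexed by $[N]\times[M]$. To send $a$, Alice repeats a positive multiple of $\mathbf v$ throughout slot $(a,S)$ and is silent elsewhere. Matched filtering gives Eve and Bob the sufficient statistics
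\[
A\,\mathbf e_{a,S}+\zeta^E\qquad\text{and}\qquad\sqrt s\,A\,\mathbf e_{a,S}+\zeta^B,
\]
where $\mathbf e_{a,S}$ is a coordinate vector and $\zeta^E,\zeta^B$ are standard normal in $\mathbb R^{NM}$. With long slots, any amplitude $A>0$ is compatible with $\|\mathbf T_i\|^2\le P$. We call this the pulse code.

\begin{lemma}\label{lem:pulse}
If $A=\sqrt{2k}-y$ and $2y<\sqrt{2k}$, then the pulse code has leakage at most $Q(y)+2(\sqrt{2k}-2y)^{-1/2}$, for any number of messages.
\end{lemma}

Fix $y$ with $Q(y)<\lambda$, so that the leakage is at most $\lambda$ for large $k$. Bob selects the slot with the largest statistic. Let $\zeta$ be standard normal. For $0\le\alpha\le1$, his error probability is at most
\[
\EE\bigl[(NM\,Q(\sqrt sA+\zeta))^\alpha\bigr]
\le(NM)^\alpha\exp\Bigl(-\frac{\alpha sA^2}{2(1+\alpha)}\Bigr),
\]
where we used $Q(z)\le e^{-uz+u^2/2}$ with $u=\sqrt sA/(1+\alpha)$. Since $A^2/2=k+o(k)$, the choice $\alpha=\min\{1,\sqrt{s/(1+R)}-1\}$ gives the exponent $E_s(R)$. \qed

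\subsubsection{Converse Proof:}
We first place Bob and Eve in one family of observers. Fix an encoder and let the message $\theta$ be uniform on $[N]$. Regard
\[
x=\frac{\sqrt2}{\sigma'}(\mathbf G\mathbf T_1,\dots,\mathbf G\mathbf T_m)
\]
as a real vector. It is a function of $(\Omega,\theta,S)$ and takes finitely many values. Let $W$ be an independent standard Brownian motion of the same dimension, and put
\[
Z_t=tx+W_t .
\]
The \emph{observer at level $t$} knows $\Omega$ and $(Z_u)_{u\le t}$, and may randomize. Given $\Omega$, a sufficient statistic is $Z_t/\sqrt t$, which is $\sqrt t\,x$ plus standard normal noise. Thus Eve is equivalent to the observer at level $1$.

By \eqref{eq:s}, $\mathbf H/\sigma=\sqrt s\,\mathbf C\mathbf G/\sigma'$ for a contraction $\mathbf C$. The observer at level $s$ can therefore simulate Bob by applying $\mathbf C$ and adding noise. We may assume that Bob is this observer.

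Let $\mu_t$ be the posterior mean of $x$ at level $t$, and define
\[
\bar\mu_t=\frac1t\int_0^t\mu_u\,du,\qquad
\Gamma_t=\int_0^t\langle x-\mu_u,dW_u\rangle,\qquad
V_t=\int_0^t\|x-\mu_u\|^2du .
\]
The information densities of the codeword and of the message are
\[
\imath_t=\ln\frac{p(Z_t\mid\Omega,\theta,S)}{p(Z_t\mid\Omega)},\qquad
\jmath_t=\ln\frac{p(Z_t\mid\Omega,\theta)}{p(Z_t\mid\Omega)} .
\]
Because $S$ and $\theta$ are uniform,
\begin{equation}\label{eq:dens}
\imath_t\le k+\jmath_t\le k+\ln N .
\end{equation}

If the leakage is at most $\lambda$, then for every $h>0$ and every decoder $\hat\theta$ at level $1$,
\begin{equation}\label{eq:leak}
\PP[\jmath_1>h]\le\lambda+e^{-h},\qquad
\PP[\hat\theta=\theta]\le\min\Bigl\{\lambda+\frac1N,\ \frac{1+\lambda}2\Bigr\}.
\end{equation}
Indeed, by convexity the joint law of $\theta$ and Eve's observation is within distance $\lambda$ of the product of its marginals. Under that product, $e^{\jmath_1}$ has mean one and $\hat\theta=\theta$ has probability $1/N$. The last bound holds because the success probabilities of any two distinct messages sum to at most $1+\lambda$.

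We need three lemmas. The first lets an observer imitate a higher level.

\begin{lemma}\label{lem:sim}
Let $0<t\le t'$, $\ell\ge0$ and $h>0$. Put $v=2(\sqrt\ell+2\sqrt h)^2$ and $c=\sqrt{t'/t}-1$.
\begin{enumerate}
\item[(a)] We have $\imath_t=\Gamma_t+V_t/2$ and $\|x-\bar\mu_t\|^2\le V_t/t$. Moreover,
\[
\PP[\imath_t\le\ell,\ V_t>v]\le e^{-h},\qquad
\PP[V_t\le v,\ \Gamma_t<-\sqrt{2hv}]\le e^{-h}.
\]
\item[(b)] The observer at level $t$ can compute $\tilde Z=(Z_t+ct\bar\mu_t)/\sqrt t$. Define $\PP'$ by $d\PP'/d\PP=\exp(c\Gamma_t-c^2V_t/2)$. Under $\PP'$, the joint law of $(\Omega,\theta,S)$ and any auxiliary independent randomness is unchanged, and $\tilde Z-\sqrt{t'}x$ is standard normal and independent of them.
\item[(c)] Every event $F\subseteq\{V_t\le v\}$ satisfies $\PP'[F]\ge\Phi\bigl(\Phi^{-1}(\PP[F])-c\sqrt v\bigr)$.
\end{enumerate}
\end{lemma}

The second bounds how fast information about a hidden message can grow.

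\begin{lemma}\label{lem:grow}
Let $0<t\le t'$ and $h>0$. Put $v=2(\sqrt{k+h}+2\sqrt h)^2$ and $w=(t'-t)v/t$. Then
\begin{align*}
\PP\bigl[\jmath_t\le h,\ \|x-\bar\mu_t\|^2>v/t\bigr]&\le e^{-h},\\
\PP\bigl[\jmath_t\le h,\ \jmath_{t'}>3h+w/2+\sqrt{2hw}\bigr]&\le4e^{-h}.
\end{align*}
\end{lemma}

The third says that two mixtures in a ball that overlap at one level are, at any other level, essentially no easier to separate than two orthogonal signals.

\begin{lemma}\label{lem:ov}
Let $\nu_0,\nu_1$ be finitely supported measures of mass at most one on a ball of radius $\rho$. With $\varphi$ the standard normal density, put
\[
f_{j,T}(z)=\int\varphi(z-\sqrt Tx)\,\nu_j(dx),\qquad
\Ov(T)=\int\min\{f_{0,T},f_{1,T}\}\,dz .
\]
If $\Ov(\eta)\ge p$ for some $\eta,p>0$, then for all $T\ge0$,
\[
\Ov(T)\ge2p\,Q\Bigl(\sqrt{T\bigl(\rho^2/2+1/(\eta p)\bigr)}\Bigr).
\]
\end{lemma}

Now consider any sequence of codes as in the proposition, with error probabilities $\varepsilon$. Fix $\eta\in(0,1)$, with $2\eta<R$ if $R>0$. Set
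\[
r=\begin{cases}1,&R=0,\\ 1+R-\eta,&R>0,\end{cases}
\qquad t=r-\eta,\qquad t_0=\min\{t,1\}.
\]
Further, set $h=\sqrt k$, $\rho^2=2k/(1-\eta)^2$ and
\[
v=2\bigl(\sqrt{k+\ln N}+2\sqrt h\bigr)^2=2(1+R)k+o(k).
\]
Define the event
\[
\cG=\bigl\{V_t\le v,\ \ \Gamma_t\ge-\sqrt{2hv},\ \ \|x-\bar\mu_{t_0}\|\le\rho\bigr\}.
\]
It is determined by $(\theta,S)$ and the observation at level $t$. By \eqref{eq:dens} and Lemma~\ref{lem:sim}(a), its first two conditions hold with probability $1-o(1)$.

\medskip\noindent\emph{Step 1: decoding at level $r$ fails with constant probability.}
Put $p=(1-\lambda)/3$. We claim that, for large $k$, every decoder $\hat\theta$ at level $r$ satisfies
\begin{equation}\label{eq:step1}
\PP[\{\hat\theta\ne\theta\}\cap\cG]\ge p .
\end{equation}
If $R=0$, then $v/t\le\rho^2$ for large $k$, so the first condition in $\cG$ implies the third. Hence $\PP[\cG]\to1$, and \eqref{eq:step1} follows from \eqref{eq:leak}.

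If $R>0$, then $t_0=1$, and $\PP[\jmath_1\le h]\ge1-\lambda-o(1)$ by \eqref{eq:leak}. Apply Lemma~\ref{lem:grow} with levels $1$ and $r$. With probability at least $1-\lambda-o(1)$, the event $\cG$ occurs and
\[
\jmath_r\le(R-\eta)k+o(k)\le\ln N-h .
\]
The posterior probability of the true message is $e^{\jmath_r}/N$. Therefore $\PP[\hat\theta=\theta,\ \jmath_r\le\ln N-h]\le e^{-h}$, which proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: reduction to two overlapping mixtures.}
Let $g_a$ be the posterior probability of $\{\theta=a\}\cap\cG$ at level $r$, and let $g=\sum_ag_a$. Applying \eqref{eq:step1} to the decoder that maximizes $g_a$ gives $\EE[g-\max_ag_a]\ge p$.

For a map $\beta:[N]\to\{0,1\}$, put $g^{(j)}=\sum_{a:\beta(a)=j}g_a$. If $g>0$, averaging over a uniformly random $\beta$ gives
\[
\EE_\beta\min\{g^{(0)},g^{(1)}\}\ge\EE_\beta\frac{g^{(0)}g^{(1)}}g
=\frac{g^2-\sum_ag_a^2}{4g}\ge\frac{g-\max_ag_a}4 .
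\]
We can thus fix $\beta$ with $\EE\min\{g^{(0)},g^{(1)}\}\ge p/4$.

Let $\nu_j$ be the posterior law of $x$ at level $t$, restricted to $\{\beta(\theta)=j\}\cap\cG$ and not normalized. Both measures live on the ball of radius $\rho$ about $\bar\mu_{t_0}$. Passing from level $t$ to level $r$ amounts to observing $\sqrt\eta\,x$ in fresh standard normal noise. Hence
\[
\EE\Ov(\eta)=\EE\min\{g^{(0)},g^{(1)}\}\ge p/4 .
\]
Since $\Ov(\eta)\le1$, we have $\Ov(\eta)\ge p/8$ with probability at least $p/8$. By Lemma~\ref{lem:ov}, for each fixed $T\ge0$,
\begin{equation}\label{eq:step2}
\EE\Ov(T)\ge\exp\bigl(-T\rho^2/4-o(k)\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.}
Let $t'=\min\{s,4t\}$ and $T=s-t'$. Bob's observation is equivalent to $\Omega$ together with two observations, of $\sqrt{t'}x$ and of $\sqrt Tx$, in independent standard normal noise. Run his decoder with the first of these replaced by $\tilde Z$ from Lemma~\ref{lem:sim}(b), and let $F$ be the event that it errs.

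Under $\PP'$, the decoder's input has the correct joint law with $\theta$. So $\PP'[F]\le\varepsilon$. Under $\PP$, its output yields a test for $\beta(\theta)$ that uses only level $t$ and the observation of $\sqrt Tx$. So $\PP[F\cap\cG]\ge\EE\Ov(T)$. We obtain
\begin{align*}
\varepsilon\ge\PP'[F\cap\cG]
&\overset{(a)}{\ge}\exp\bigl(-c\sqrt{2hv}-c^2v/2\bigr)\,\PP[F\cap\cG]\\
&\overset{(b)}{\ge}\exp\Bigl(-c^2(1+R)k-\frac{Tk}{2(1-\eta)^2}-o(k)\Bigr),
\end{align*}
where $(a)$ bounds $d\PP'/d\PP$ on $\cG$ and $(b)$ uses \eqref{eq:step2}.

Let $k\to\infty$ and then $\eta\to0$. Then $t\to1+R$ and $t'\to s_1=\min\{s,4(1+R)\}$, so
\[
\limsup\frac1k\ln\frac1\varepsilon\le\bigl(\sqrt{s_1}-\sqrt{1+R}\bigr)^2+\frac{s-s_1}2=E_s(R).
\]
This proves Proposition~\ref{prop:rel}. \qed

\section{Application: Private Randomness for Secure Identification}\label{sec:id}

We now bound the seed length of arbitrary identification codes, whether or not they use colourings. The first result treats equal errors.

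\begin{proposition}\label{prop:eq}
Fix $1<s<\infty$ and $0<\lambda<1$, and let $\varepsilon\to0$. For every fixed $N\ge2$,
\[
k_N(\varepsilon,\varepsilon,\lambda)=\frac{1+o(1)}{E_s(0)}\,\ln\frac1\varepsilon .
\]
Moreover,
\[
\frac{1-o(1)}{E_s(0)}\le\frac{k^*(\varepsilon,\varepsilon,\lambda)}{\ln(1/\varepsilon)}\le\frac{4s+o(1)}{(s-1)^2}.
\]
\end{proposition}

The ratio of the last two constants is $4s/(\sqrt s+1)^2$ for $s\le4$ and $2s(s-2)/(s-1)^2$ for $s\ge4$. It is always less than $2$, and it tends to $1$ as $s\to1$.

The second result determines $k^*$ when only the error of the second kind vanishes.

\begin{proposition}\label{prop:full}
Fix $s_0<\infty$ and $\lambda_1,\lambda>0$ with $\lambda_1+\lambda<1$. Put $D=Q^{-1}(\lambda_1)+Q^{-1}(\lambda)>0$. As $\lambda_2\to0$, uniformly over all channels with $1<s\le s_0$,
\begin{equation}\label{eq:full}
k^*(\lambda_1,\lambda_2,\lambda)=(1+o(1))\,
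\frac{\Bigl(D+\sqrt{D^2+2(s-1)\ln(1/\lambda_2)}\Bigr)^2}{2(s-1)^2}.
\end{equation}
The same formula holds for $k_N$ whenever $N\ge1/\lambda_2$.
\end{proposition}

\begin{remark}
For fixed $s$, \eqref{eq:full} reduces to $\ln(1/\lambda_2)/(s-1)$, in agreement with the rate tradeoff of \cite{WO,BK}. If instead $(s-1)\ln(1/\lambda_2)\to0$, it reduces to $2D^2/(s-1)^2$. A small advantage of Bob therefore carries a cost that the rate tradeoff does not detect. In both cases, $\lceil1/\lambda_2\rceil$ messages need asymptotically as long a seed as doubly exponentially many.
\end{remark}

In the proofs we write $\delta=s-1$ and $b=\ln(1/\lambda_2)$. The fraction in \eqref{eq:full} is the positive solution $k_0$ of
\begin{equation}\label{eq:k0}
\delta k_0=b+D\sqrt{2k_0}.
\end{equation}
To prove uniformity, it suffices to consider sequences along which $b\to\infty$ and $\delta$ converges. Along them $k_0\ge b/\delta\to\infty$.

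\subsubsection{Direct Proof:}
We use the two-block scheme of \cite{AZ,ELDB}, with the pulse code as its second block.

\begin{lemma}\label{lem:dir}
Suppose that $k=\ln M$ and $y$ satisfy $2y<\sqrt{2k}$ and
\begin{align}
Q(y)+2(\sqrt{2k}-2y)^{-1/2}&\le\lambda,\label{eq:c1}\\
\sqrt{2sk}-\sqrt{2(k+b)}-\sqrt s\,y&>Q^{-1}(\lambda_1).\label{eq:c2}
\end{align}
Then $k^*(\lambda_1,\lambda_2,\lambda)\le k$.
\end{lemma}

\begin{proof}
Let $0<R<R'<C_{CR}(P)$, $N=\lceil\exp(e^{nR})\rceil$ and $q=\lceil8/\lambda_2\rceil$. Generate $K$ and $L$ at rate $R'$ by Theorem~\ref{thm:cr}. For every message $a$, draw an independent uniform colouring $\chi_a$ of the values of $K$ with $q$ colours.

For $a\ne a'$, consider the total probability of the non-exceptional values on which $\chi_a$ and $\chi_{a'}$ agree. By Hoeffding's inequality, it exceeds $2/q$ with probability at most $\exp(-2e^{nR'}/q^2)$. For large $n$, a union bound gives colourings for which it is at most $2/q$ for all pairs.

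Alice sends $\chi_a(K)$ with the pulse code of amplitude $\sqrt{2k}-y$, whose length does not depend on $n$. The first block is a function of $\Omega$ alone. So the leakage is at most $\lambda$, by Lemma~\ref{lem:pulse} and \eqref{eq:c1}.

Bob accepts $a$ if one of the $M$ statistics of the colour $\chi_a(L)$ exceeds $\tau=\sqrt{2(k+b)}$. The error of the first kind is at most
\[
Q\bigl(\sqrt s(\sqrt{2k}-y)-\tau\bigr)+o(1),
\]
which is below $\lambda_1$ for large $n$ by \eqref{eq:c2}. The error of the second kind is at most $MQ(\tau)+2/q+o(1)\le3\lambda_2/4+o(1)$. \qed
\end{proof}

For Proposition~\ref{prop:eq}, a wiretap code with maximal error $\varepsilon$ is an identification code with both errors at most $\varepsilon$. Thus Proposition~\ref{prop:rel} with $R=0$ gives the upper bound on $k_N$.

For $k^*$, fix $y$ with $Q(y)<\lambda$, and note that $Q^{-1}(\varepsilon)\le\sqrt{2b}$. The equation $\sqrt{sk}=\sqrt{k+b}+\sqrt b$ has the solution $k=4sb/\delta^2$. For any fixed $\eta>0$ and large $b$, a seed length $k=(1+\eta)4sb/\delta^2+O(1)$ therefore satisfies \eqref{eq:c1} and \eqref{eq:c2}.

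For Proposition~\ref{prop:full}, fix $\gamma>1$ and take $M=\lceil e^{\gamma^2k_0}\rceil$. By \eqref{eq:k0}, $\delta k\ge\gamma(b+D\sqrt{2k})$. Put $y=Q^{-1}(\lambda)+(\gamma-1)D/2$, so that \eqref{eq:c1} holds eventually. Since $k+b\le sk$,
\[
\sqrt{2sk}-\sqrt{2(k+b)}\ge\frac{\delta k-b}{\sqrt{2sk}}
\ge\max\Bigl\{\frac{\gamma D}{\sqrt s},\ \Bigl(1-\frac1\gamma\Bigr)\delta\sqrt{\frac k{2s}}\Bigr\}.
\]
If $\delta\to0$, the first term gives \eqref{eq:c2} eventually, because $\gamma D-y>Q^{-1}(\lambda_1)$. Otherwise the second term tends to infinity, and \eqref{eq:c2} again holds. Letting $\gamma\downarrow1$ gives the upper bound in \eqref{eq:full}. \qed

\subsubsection{Converse Proof:}
A code with seed size $M$ is also a code whose seed size is any multiple of $M$. A seed length below a given target can thus be raised to within $\ln2$ of that target.

For Proposition~\ref{prop:eq}, keep two messages and use the test for the first as a decoder. This gives $\varepsilon\ge\varepsilon^*(M,2,\lambda)$. Suppose that $k\le(1-\eta)\ln(1/\varepsilon)/E_s(0)$ along a sequence $\varepsilon\to0$, for some $\eta\in(0,1)$. Raising $k$ to this value contradicts Proposition~\ref{prop:rel} with $R=0$. Both lower bounds follow.

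For Proposition~\ref{prop:full}, suppose that there is a sequence of codes with $N\ge1/\lambda_2$ and $k\le(1-\eta)k_0$. We may assume that $k=(1-\eta)k_0+O(1)$. By \eqref{eq:k0}, there is a constant $\gamma<1$ with $\delta k\le\gamma(b+D\sqrt{2k})$ eventually. We can therefore choose $r\in[1,s]$ such that
\begin{equation}\label{eq:split}
(r-1)k\le\gamma D\sqrt{2k},\qquad(s-r)k\le\gamma b .
\end{equation}
Put $h=\sqrt b$. Since $b=O(k)$, we have $h=o(k)$.

We first pass from level $s$ to level $r$. The test for a uniform message that is independent of $\theta$ accepts with probability at most $\lambda_2+1/N\le2e^{-b}$. A change of measure gives
\[
\PP[\jmath_s\le b-h]\le\lambda_1+e^{b-h}\cdot2e^{-b}=\lambda_1+o(1).
\]
Apply Lemma~\ref{lem:grow} with levels $r$ and $s$. By \eqref{eq:split}, its threshold $3h+w/2+\sqrt{2hw}$ is at most $\gamma b+o(b)<b-h$. Consequently,
\begin{equation}\label{eq:levelr}
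\PP[\jmath_r\le h]\le\lambda_1+o(1).
\end{equation}

We next pass from level $r$ to level $1$. Fix an integer $q$ with $\lambda+1/q<1$. Draw $q$ independent uniform messages, and make this list public by adding it to $\Omega$. This gives an encoder with $q$ messages, the same seed, and leakage at most $\lambda$.

At level $r$, decode to the first entry of the list whose information density, computed for the original code, exceeds $h$. Each wrong entry passes this test with probability at most $e^{-h}$. By \eqref{eq:levelr}, the average error is at most $\lambda_1+o(1)$.

Apply Lemma~\ref{lem:sim} to the new encoder, with $t=1$, $t'=r$ and $\ell=k+\ln q$. Then $v=2k+o(k)$, and \eqref{eq:split} gives
\[
c\sqrt v\le\tfrac12(r-1)\sqrt v\le\gamma D+o(1).
\]
Feed $\tilde Z$ to the decoder above, and let $F$ be the event that it errs and $V_1\le v$. By \eqref{eq:leak} and Lemma~\ref{lem:sim}(a), $\PP[F]\ge1-\lambda-1/q-o(1)$. By Lemma~\ref{lem:sim}(b), $\PP'[F]\le\lambda_1+o(1)$. In the limit, Lemma~\ref{lem:sim}(c) yields
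\[
\gamma D\ge Q^{-1}(\lambda_1)+Q^{-1}(\lambda+1/q).
\]
Letting $q\to\infty$ gives $\gamma D\ge D$, a contradiction. \qed

\begin{remark}
Proposition~\ref{prop:eq} shows that, with a bounded seed and leakage bounded away from one, not even two messages can be identified with vanishing errors. For the encoders defined in \cite{ELDB}, which have $M=1$, there is an explicit bound. Let $d(\Omega)$ be the distance between the vectors $x$ of two messages. Then $\EE[2Q(d/2)]\ge1-\lambda$ and $\lambda_1+\lambda_2\ge\EE[2Q(\sqrt s\,d/2)]$. The map $u\mapsto Q(\sqrt s\,Q^{-1}(u))$ is increasing and convex on $(0,1/2]$, so
\[
\lambda_1+\lambda_2\ge2Q\Bigl(\sqrt s\;Q^{-1}\Bigl(\frac{1-\lambda}2\Bigr)\Bigr).
\]
With the reading of Remark~\ref{rem:def}, Proposition~3 of \cite{ELDB} thus fails for these encoders. Lemma~\ref{lem:dir} shows that it holds once the seed length may tend to infinity, however slowly.
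\end{remark}

\begin{example}
Consider the SISO channel with fixed leakage and $\varepsilon\to0$. If $\sigma'^2=2\sigma^2$, each halving of both errors costs about $5.83$ private bits for two messages. For all rates below $C_{CR}(P)$, it costs at most $8$ bits. If $\sigma'^2=1.1\sigma^2$, the two figures are about $420$ and $440$.
\end{example}

\section{Conclusions}\label{sec:con}
For MIMO Gaussian wiretap channels with $1<s<\infty$ and fixed leakage, we determined the best error exponent per unit of private seed length at all rates below $s-1$. We deduced that CR known to the eavesdropper cannot replace a private seed in secure identification. A seed that does not grow with the block length is nevertheless enough for all rates below the CR capacity, at any fixed error levels.

Some questions remain open. For equal errors and doubly exponentially many messages, our two constants differ by a factor less than two. We have not treated leakage that decays exponentially in $k$, or non-uniform seeds measured by their Shannon entropy. We also make no claim on whether identification rates above $C_{CR}(P)$ are achievable.

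\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pulse}}
Put $\tau=\sqrt{2k}$, and let $z$ be standard normal in $\mathbb R^{NM}$. The density of Eve's statistic under message $a$, relative to the law of $z$, is at least
\[
L_a=\frac1M\sum_{u=1}^Me^{Az_{a,u}-A^2/2}\,\mathbf 1\{z_{a,u}\le\tau\}.
\]
We have $\EE L_a=\Phi(\tau-A)=\Phi(y)$. Using $Q(u)\le e^{-u^2/2}/u$ for $u=2A-\tau=\tau-2y>0$,
\[
\operatorname{Var}L_a\le e^{-\tau^2/2+A^2}Q(2A-\tau)\le\frac{e^{-y^2}}{\tau-2y}.
\]
The total variation distance between two messages is at most $1-\EE\min\{L_a,L_{a'}\}$. This is at most $Q(y)+2\sqrt{\operatorname{Var}L_a}$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}
We use Girsanov's theorem in the following form \cite[Section~3.5]{KS}. If $\psi$ is bounded and progressively measurable, then
\[
\exp\Bigl(\int_0^t\langle\psi_u,dW_u\rangle-\frac12\int_0^t\|\psi_u\|^2du\Bigr)
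\]
is a martingale with initial value one. Under the measure with this density, $W_u-\int_0^u\psi$ is a Brownian motion on $[0,t]$, independent of the initial $\sigma$-field. We include $(\Omega,\theta,S)$ and all auxiliary randomness in that $\sigma$-field. The process $x-\mu_u$ is bounded because $x$ takes finitely many values.

(a) Given $\Omega$, let $\Lambda_t$ be the average of $\exp(\langle x',Z_t\rangle-t\|x'\|^2/2)$ over the $NM$ codewords $x'$. It\^o's formula gives $d\Lambda_t=\Lambda_t\langle\mu_t,dZ_t\rangle$. Since $\imath_t=\langle x,Z_t\rangle-t\|x\|^2/2-\ln\Lambda_t$,
\[
d\imath_t=\langle x-\mu_t,dZ_t\rangle-\tfrac12\bigl(\|x\|^2-\|\mu_t\|^2\bigr)dt
=d\Gamma_t+\tfrac12\,dV_t .
\]
The bound on $\|x-\bar\mu_t\|^2$ is Jensen's inequality.

For every $\alpha$, the variable
\[
\exp\bigl(-\alpha\Gamma_t-\alpha^2V_t/2\bigr)=\exp\bigl(-\alpha\imath_t+\alpha(1-\alpha)V_t/2\bigr)
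\]
has mean one. Markov's inequality with $\alpha=(v/2-\ell)/v\in(0,1/2]$ gives
\[
\PP[\imath_t\le\ell,\ V_t>v]\le\exp\Bigl(-\frac{(v/2-\ell)^2}{2v}\Bigr)\le e^{-h},
\]
because $v/2-\ell\ge2\sqrt h\sqrt{v/2}$. The choice $\alpha=\sqrt{2h/v}$ gives the other tail bound.

(b) We have
\[
\tilde Z=\sqrt{t'}\,x+\frac1{\sqrt t}\Bigl(W_t-c\int_0^t(x-\mu_u)\,du\Bigr).
\]
Apply Girsanov's theorem with $\psi_u=c(x-\mu_u)$.

(c) Let $\tau=\min\{t,\inf\{u:V_u>v\}\}$. With a new independent standard normal variable $\zeta$, put $\Gamma^*=\Gamma_\tau+\sqrt{v-V_\tau}\,\zeta$. For all real $\alpha$,
\[
\EE e^{\alpha\Gamma^*}=e^{\alpha^2v/2}\,\EE e^{\alpha\Gamma_\tau-\alpha^2V_\tau/2}=e^{\alpha^2v/2},
\]
so $\Gamma^*$ is centred normal with variance $v$. On $F$ we have $\tau=t$, and integrating out $\zeta$ gives
\[
\PP'[F]=\EE\bigl[\mathbf 1_F\,e^{c\Gamma^*-c^2v/2}\bigr].
\]
Among events of probability $\PP[F]$, the right side is smallest for $\{\Gamma^*\le\sqrt v\,\Phi^{-1}(\PP[F])\}$. For that event it equals the stated bound. \qed

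\subsection{Proof of Lemma~\ref{lem:grow}}
By \eqref{eq:dens}, $\jmath_t\le h$ implies $\imath_t\le k+h$. The first claim now follows from Lemma~\ref{lem:sim}(a) with $\ell=k+h$.

For the second claim we may assume $t'>t$. Condition on the observation at level $t$, and consider the increment $Z_{t'}-Z_t$. Let $f_{\theta,S}$ be its density given $(\theta,S)$, let $f_\theta$ be its density given $\theta$, and let $f$ be its density with no further conditioning. Let $f_*$ be the normal density with mean $(t'-t)\bar\mu_t$ and covariance $(t'-t)\mathbf I$. Evaluating all four at the increment,
\[
\jmath_{t'}-\jmath_t=\ln\frac{f_\theta}{f_{\theta,S}}+\ln\frac{f_{\theta,S}}{f_*}+\ln\frac{f_*}f .
\]
The first and third ratios have mean one. So each of these two logarithms exceeds $h$ with probability at most $e^{-h}$.

Given the observation at level $t$ and $(\theta,S)$, the middle term is normal with mean $w'/2$ and variance $w'=(t'-t)\|x-\bar\mu_t\|^2$. If $w'\le w$, it exceeds $w/2+\sqrt{2hw}$ with probability at most $e^{-h}$. A union bound over these three events and the event in the first claim finishes the proof. \qed

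\subsection{Proof of Lemma~\ref{lem:ov}}
Choose a function $0\le g\le\min\{f_{0,\eta},f_{1,\eta}\}$ with integral $p$, and put $w_j=g/f_{j,\eta}\in[0,1]$. With $\zeta$ a standard normal vector, define
\[
\pi_j(dx)=\frac1p\,\EE\bigl[w_j(\sqrt\eta\,x+\zeta)\bigr]\,\nu_j(dx).
\]
Then $\pi_j$ is a probability measure with $p\pi_j\le\nu_j$. Let $m_j$ be its mean. For $j=0,1$,
\[
\int z\,g(z)\,dz=\sqrt\eta\,p\,m_j+\int\EE\bigl[\zeta\,w_j(\sqrt\eta\,x+\zeta)\bigr]\nu_j(dx).
\]
By the Cauchy--Schwarz inequality and $w_j^2\le w_j$, the inner product of the last term with any unit vector is at most $\sqrt p$. Hence $\|m_0-m_1\|^2\le4/(\eta p)$.

Let $x_0\sim\pi_0$ and $x_1\sim\pi_1$ be independent. Each lies in a ball of radius $\rho$, so $\EE\|x_j-m_j\|^2\le\rho^2$ and
\[
\EE\|x_0-x_1\|^2\le2\rho^2+\frac4{\eta p}.
\]
Finally,
\begin{align*}
\Ov(T)&\ge p\,\EE\int\min\bigl\{\varphi(z-\sqrt Tx_0),\varphi(z-\sqrt Tx_1)\bigr\}\,dz\\
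&=2p\,\EE\,Q\bigl(\tfrac12\sqrt T\,\|x_0-x_1\|\bigr).
\end{align*}
The function $u\mapsto Q(\sqrt u)$ is convex and decreasing, so Jensen's inequality gives the claim. \qed

\end{document}
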